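\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{The Statistical Price of Diminishing Returns in\\ Recovery of Diffusion Network Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park and Honorio proved that $\Omega(k\log p)$ cascades are needed to find the $k$ parents of a node among $p$ candidates in a two-layer Independent Cascade network. We ask whether \emph{any} diffusion model with diminishing returns attains this rate on their network, and we determine the best rate that such a model can have. For a fixed seeding probability, it is $\Theta(k^{3/2}\log p)$ over all submodular models and $\Theta(k^2\log p/\log k)$ over all triggering models. Over submodular models whose activation probabilities stay away from $0$ and $1$, it is $\Theta(k^2\log p)$, and we find the exact constant. In continuous time, with transmission densities bounded below, the best rate is $\Theta(k^2L^{-2}\log p)$ for a clock with $L\lesssim\sqrt k$ ticks, and $\Theta(k^{(2\alpha+1)/(\alpha+1)}\log p)$ for exact times and densities of smoothness $\alpha$. Each lower bound applies to every model in its class, even when the learner knows the model.
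\end{abstract}

\section{Introduction}
Much of the algorithmic theory of influence in social networks rests on diminishing returns: one more active neighbor matters less when many neighbors are already active. This property, submodularity, is what makes influence maximization tractable \cite{KKT,MR}. Before influence can be maximized, however, the network has to be inferred from cascades. This paper measures what diminishing returns cost at the inference stage.

Our starting point is the two-layer network of Park and Honorio \cite{PH}, in which a child has $k$ unknown parents among $p$ randomly seeded nodes. Their $\Omega(k\log p)$ lower bound uses the diffusion model only through the fact that the activation probability of the child stays away from $0$ and $1$. It therefore holds for a large family of models, and it is natural to ask for which of them it is tight. More generally, how easy can a diffusion model make the recovery of this network?

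\textbf{Basic diffusion models.}
In the general threshold model \cite{KKT}, a node whose set of active parents is $A$ becomes active with probability $g(A)$, for a monotone function $g$. The model has diminishing returns if $g$ is submodular. In the narrower triggering model, the node draws a random set of parents and becomes active if one of them is active. The Independent Cascade (IC) model and the Linear Threshold (LT) model with uniform thresholds are both triggering models.

\textbf{Related works.}
Lower bounds of order $k\log(p/k)$ for network inference appear in \cite{NS,PAH,PH}. Upper bounds of the form $\mathrm{poly}(k)\log p$ appear in \cite{NS,ACKP,DGSS,PAH}. These include the $\mathcal O(k\log p)$ bound of \cite{PAH}, whose constant depends on the smallest edge weight and on a restricted eigenvalue. None of these works optimizes over the model.

The closest work is the generalized group testing of Cheng et al.\ \cite{CJZ}, where the outcome depends only on the \emph{number} of active parents and the learner designs the tests. They bound the information in a test through the mean and variance of the test function. They show that a hard threshold needs $\Theta(k\log p)$ tests and that a linear function needs $\Theta(k^2\log p)$. We use the same kind of variance bound and essentially their counting decoder. Our lower bounds, however, must cover rules with no symmetry, and asymmetry can help: the optimal triggering rule that we construct is not symmetric. To handle arbitrary rules we use the idea behind the boosting lemma of Goemans and Vondr\'ak \cite{GV}. Feldman and Vondr\'ak \cite{FV13,FV15} used that lemma to show that most derivatives of a submodular function are small with high probability. We need a second-moment form with no logarithmic loss, and a form that is uniform in time.

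Table~\ref{tab} summarizes our results in terms of $m$, the expected number of active parents. In \cite{PH}, $m$ is proportional to $k$. To our knowledge, only the first row was known. The second row shows that, in discrete time, the rate $k\log p$ is compatible with diminishing returns if and only if $m=\mathcal O(1)$. Sparse seeding of this kind is an assumption in \cite{NS}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Class of models & Best $n/\log p$ & When $m\asymp k$ & Reference\\
\hline
Monotone & $k$ & $k$ & cf.\ \cite{CJZ}\\
Submodular & $k\sqrt m$ & $k^{3/2}$ & Theorems \ref{thm:low}, \ref{thm:sub}\\
Triggering & $km/\log(2m)$ & $k^2/\log k$ & Theorems \ref{thm:low}, \ref{thm:trig}\\
Bounded submodular & $km$ & $k^2$ & Theorems \ref{thm:sub}, \ref{thm:sharp}\\
\quad with $L\le\sqrt m$ clock ticks & $km/L^2$ & $k^2/L^2$ & Theorem \ref{thm:clock}\\
\quad with exact times, smoothness $\alpha$ & $km^{\alpha/(\alpha+1)}$ & $k^{(2\alpha+1)/(\alpha+1)}$ & Theorem \ref{thm:smooth}\\
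\hline
\end{tabular}
\caption{Order of the sample complexity $n$ of the easiest model in each class.}
\label{tab}
\end{table}

\section{Ensembles of Discrete-time Diffusion Models}
We keep the network of \cite{PH} and let the behavior of the child vary. We first prove lower bounds, and then construct models that attain them.

\subsection{A two-layer network with an arbitrary rule}
Nature picks an injection $\pi:[k]\to[p]$ uniformly at random. Its image is the set of parents. In each cascade, a super source activates every node of $[p]$ independently with probability $\theta_0$. Let $V$ be the set of active nodes and let $X=\{i\in[k]:\pi(i)\in V\}$. A \emph{rule} is a function $g:2^{[k]}\to[0,1]$. The child is activated ($Y=1$) with probability $g(X)$, and otherwise $Y=0$.

The learner knows $g$ and $\theta_0$, and sees $n$ independent copies of $(V,Y)$. Let $n^*(g)\le\infty$ be the least $n$ for which some algorithm finds the set of parents with probability greater than $1/2$. For a class $\mathcal C$ of rules, we study
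\[
n^*(\mathcal C):=\min_{g\in\mathcal C}n^*(g).
\]
Throughout, we assume
\[
0<\theta_0\le\tfrac12,\qquad m:=\theta_0k\ge1,\qquad k\ge4,\qquad p\ge k^2,
\]
and we put $\lambda:=-\log(1-\theta_0)\in[\theta_0,2\theta_0]$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

Write $\partial_ig(A)=g(A\cup\{i\})-g(A\setminus\{i\})$. A function $g$ is monotone submodular if every $\partial_ig$ is nonnegative and nonincreasing in $A$. We consider the following classes.
\begin{itemize}
\item For $0\le\delta\le1/4$, the class $\mathcal S_\delta$ consists of the monotone submodular rules with $\delta\le g\le1-\delta$.
\item The class $\mathcal T\subset\mathcal S_0$ consists of the triggering rules $g(A)=\Pb[R\cap(A\cup\{0\})\ne\emptyset]$, where $R$ is an arbitrary random subset of $\{0,1,\dots,k\}$. The element $0$ is a source that is always active.
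\end{itemize}
The rule of \cite{PH} is $g(A)=1-(1-\theta_0)\theta_0^{|A|/k}$. It lies in $\mathcal T$, and in $\mathcal S_\delta$ for $\delta=\theta_0(1-\theta_0)$. The classes also cover any unobserved network placed between the parents and the child, when the final state of the child is recorded. An IC or LT network gives a rule in $\mathcal T$, by the live-edge representation \cite{KKT}. A network of submodular threshold nodes gives a rule in $\mathcal S_0$ \cite{MR}.

We write $\|h\|=(\E h(X)^2)^{1/2}$. For $B\subseteq[k]$, the operators $\E_B$ and $\Var_B$ average over $X\cap B$ with $X\setminus B$ fixed. The Efron--Stein inequality \cite{BLM} gives
\begin{equation}\label{eq:ES}
\E\Var_B(w)\le\theta_0(1-\theta_0)\sum_{i\in B}\|\partial_iw\|^2 .
\end{equation}
For $w\ge0$, let $\Ent_B(w)=\E_B[w\log(w/\E_Bw)]$. By the log-sum inequality, $\Ent_B$ is subadditive in $w$. If $\mu=\E_Bw$ and $\sigma^2=\Var_B(w)$, then Jensen's inequality and $\log(1+x^2)\le\min\{x,x^2\}$ give
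\begin{equation}\label{eq:ent}
\Ent_B(w)\le\mu\log(1+\sigma^2/\mu^2)\le\min\{\sigma,\ \sigma^2/\mu\}.
\end{equation}
Finally, if $w_y(A)$ is the probability of the outcome $Y=y$ given $X=A$, we define
\begin{equation}\label{eq:IB}
I_B:=\I(X;Y\mid X\setminus B)=\sum_y\E\Ent_B(w_y).
\end{equation}

\subsection{Lower Bounds for Every Rule}
A rule may have a few very strong parents, so a single cascade can carry a constant amount of information. We therefore reveal the strong parents and apply Fano's inequality to the rest. This step is standard in group testing \cite{AS}. It does not require $Y$ to be binary.

\begin{lemma}\label{lem:fano}
If $|B|\ge k/2$, then $n^*(g)\ge\dfrac{k\log p}{16\,I_B}$.
\end{lemma}
\begin{proof}
Give the learner the restriction $\pi'$ of $\pi$ to $[k]\setminus B$, and let $b=|B|$. The set $\pi(B)$ is then uniform over $\binom{p-k+b}{b}\ge(p/k)^b\ge p^{k/4}$ possibilities. Since $V$ is independent of $\pi$ and $X\setminus B$ is a function of $(V,\pi')$,
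\[
\I(\pi;V,Y\mid\pi')=\I(\pi;Y\mid V,\pi')\le\I(\pi,V;Y\mid X\setminus B)=I_B.
\]
The cascades are independent given $\pi$, so $n$ of them carry information at most $nI_B$. By Fano's inequality \cite{CT}, a success probability above $1/2$ requires $nI_B+\log2\ge\frac k8\log p$. Our assumptions give $\log2\le\frac k{16}\log p$.
\end{proof}

Next, we show that the parents of a submodular rule share a budget, even when their effects are measured in mean square. Let $\E^s$ denote expectation over a random subset of $[k]$ that contains each element independently with probability $s$.

\begin{lemma}\label{lem:budget}
If $h\ge0$ is nonincreasing, and $s,s'\in[0,1]$ satisfy $(1-s)(1-s')=1-\theta_0$, then
\begin{equation}\label{eq:pair}
\|h\|^2\le\E^sh\cdot\E^{s'}h .
\end{equation}
Moreover, every monotone submodular function $g$ satisfies
\begin{equation}\label{eq:budget}
\theta_0\sum_{i}\|\partial_ig\|\le\E g(X)-g(\emptyset).
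\end{equation}
\end{lemma}
\begin{proof}
Let $A$ and $A'$ be independent random sets with densities $s$ and $s'$. Their union has the law of $X$, and $h(A\cup A')^2\le h(A)h(A')$. This proves Eq~(\ref{eq:pair}).

Put $H(t)=\E^{1-e^{-t}}h$. By Eq~(\ref{eq:pair}), $H(t)+H(\lambda-t)\ge2\|h\|$ on $[0,\lambda]$. Both $H(t)$ and $e^{-t}$ are nonincreasing, so Chebyshev's integral inequality gives
\[
\int_0^{\theta_0}\E^sh\,ds=\int_0^\lambda e^{-t}H(t)\,dt\ge\frac{\theta_0}{\lambda}\int_0^\lambda H(t)\,dt\ge\theta_0\|h\|.
\]
Apply this to $h=\partial_ig$, sum over $i$, and use $\frac{d}{ds}\E^sg=\sum_i\E^s\partial_ig$.
\end{proof}

\begin{lemma}\label{lem:sub}
For every $g\in\mathcal S_\delta$ there is a set $B$ with $|B|\ge k/2$ and $I_B\le8/(\sqrt m+\delta m)$.
\end{lemma}
\begin{proof}
Let $B=\{i:\|\partial_ig\|\le2/m\}$. By Eq~(\ref{eq:budget}), $\sum_i\|\partial_ig\|\le1/\theta_0$, and hence $|B|\ge k/2$. By Eq~(\ref{eq:ES}), $\E\Var_B(g)\le2/m$. Applying Eq~(\ref{eq:ent}) to $g$ and to $1-g$, and then Jensen's inequality, we obtain
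\[
I_B\le2\min\Big\{\sqrt{2/m},\ \frac{2}{\delta m}\Big\}\le\frac{8}{\sqrt m+\delta m}.\qedhere
\]
\end{proof}

For a triggering rule we can do much better without assuming any bound on $g$.

\begin{lemma}\label{lem:trig}
For every $g\in\mathcal T$ there is a set $B$ with $|B|\ge k/2$ and $I_B\le8\log(2m)/m$.
\end{lemma}
\begin{proof}
For $R\subseteq[k]$, let $\nu(R)$ be the probability that the triggering set equals $R$, and let $u_R=\one[R\cap X=\emptyset]$. Then
\[
1-g=\sum_R\nu(R)u_R,\qquad g=g(\emptyset)+\sum_R\nu(R)(1-u_R).
\]
Call $R$ small if $|R|\le r:=\log(2m)/\lambda$, and large otherwise. Let $u=\sum\nu(R)u_R$ and $\bar u=\sum\nu(R)(1-u_R)$, with both sums over small sets. Put $D=2r/k\le2\log(2m)/m$, and let $B$ consist of the $i$ for which the small sets containing $i$ have total weight at most $D$. These $k$ weights add up to at most $r$, so $|B|\ge k/2$. By subadditivity of $\Ent_B$, we may bound three contributions to Eq~(\ref{eq:IB}) separately.

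\emph{Large sets.} For large $R$ we have $\E u_R\le1/(2m)\le1/2$. The quantity $\E\Ent_B(u_R)+\E\Ent_B(1-u_R)$ is the conditional entropy of the bit $u_R$ given $X\setminus B$. It is therefore at most $\log(2em)/(2m)\le2\log(2m)/m$. The weights $\nu(R)$ add up to at most $1$.

\emph{The function $\bar u$.} Fix $X\setminus B$. As a function of $X\cap B$, $\bar u$ is nonnegative, monotone and submodular, with derivatives at most $D$. Eqs~(\ref{eq:ES}) and (\ref{eq:budget}) on the ground set $B$ give $\Var_B(\bar u)\le D\,\E_B\bar u$. Hence $\Ent_B(\bar u)\le D$.

\emph{The function $u$.} Fix $X\setminus B$ again. Discard the small sets that meet it, and intersect the others with $B$. This writes $u=\sum_{R\subseteq B}\nu'(R)u_R$, where $\sum_{R\ni i}\nu'(R)\le D$ for every $i\in B$. If $1\le a=|R|\le b=|R'|$ and $j=|R\cap R'|$, then convexity in $j\in[0,b]$ gives
\[
\mathrm{Cov}(u_R,u_{R'})=e^{-\lambda a}\big(e^{-\lambda(b-j)}-e^{-\lambda b}\big)\le e^{-\lambda a}\,\frac jb\le e^{-\lambda a}\,\frac ja .
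\]
Charging each pair to its smaller member, we get
\[
\Var_B(u)\le2\sum_{R\ne\emptyset}\nu'(R)e^{-\lambda|R|}\sum_{R'}\nu'(R')\frac{|R\cap R'|}{|R|}\le2D\,\E_Bu.
\]
Hence $\Ent_B(u)\le2D$. In total, $I_B\le3D+2\log(2m)/m\le8\log(2m)/m$.
\end{proof}

\begin{theorem}\label{thm:low}
In the two-layer network, every algorithm fails with probability at least $1/2$ in each of the following cases:
\[
g\in\mathcal S_\delta\ \text{ and }\ n<\frac{k(\sqrt m+\delta m)\log p}{128};
\qquad\qquad
g\in\mathcal T\ \text{ and }\ n<\frac{km\log p}{128\log(2m)}.
\]
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:fano} with Lemmas~\ref{lem:sub} and~\ref{lem:trig}.
\end{proof}

\subsection{Rules that Attain the Lower Bounds}
All but one of our upper bounds use a counting algorithm that runs in time $\mathcal O(np)$. Again, $Y$ need not be binary.

\begin{lemma}\label{lem:count}
Let $\psi=\psi(Y)$ satisfy $|\psi|\le1$. Suppose that for every $i\in[k]$,
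\[
\E[\psi\mid i\in X]-\E[\psi\mid i\notin X]\ge\Delta>0,\qquad
\E[\psi^2\mid i\in X]\le v,\qquad \E[\psi^2\mid i\notin X]\le v.
\]
Let $\Gamma=n\theta_0(1-\theta_0)\Delta^2/(2v+2\Delta)$. For every $\eta\in(0,1)$, the parents can be found with error probability at most $pe^{-(1-\eta)^2\Gamma}+ke^{-\eta^2\Gamma}$. In particular,
\[
n^*(g)\lesssim\frac{v+\Delta}{\theta_0\Delta^2}\log p .
\]
\end{lemma}
\begin{proof}
For each node $a\in[p]$, add up $(\one[a\in V]-\theta_0)\psi(Y)$ over the cascades. Declare $a$ a parent if the sum exceeds $(1-\eta)n\theta_0(1-\theta_0)\Delta$. A summand has mean $0$ if $a$ is not a parent, and mean at least $\theta_0(1-\theta_0)\Delta$ if it is. In both cases it has variance at most $\theta_0(1-\theta_0)v$ and lies within $2$ of its mean. Bernstein's inequality \cite{BLM} and a union bound give the error probability. For the last claim, take $\eta=1/2$.
\end{proof}

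Let $K\sim\mathrm{Bin}(k-1,\theta_0)$ count the active parents other than a given one. Its mean lies in $[m-\frac12,m]$, its variance is at most $m$, and $\lfloor m\rfloor$ is a mode. As a baseline, consider the noisy hard threshold $g(A)=\delta+(1-2\delta)\one[|A|>\lfloor m\rfloor]$, which is monotone but not submodular. With $\psi=Y$, Chebyshev's inequality gives $\Delta=(1-2\delta)\Pb[K=\lfloor m\rfloor]\gtrsim m^{-1/2}$, so $n^*(g)\lesssim k\log p$. Thus the extra factors in Theorem~\ref{thm:low} are due to diminishing returns.

Now put $M=\lceil m+2\sqrt m\rceil+1$, so that $m\le M\le m+4\sqrt m\le5m$. By the inequalities of Chebyshev and Cauchy--Schwarz,
\begin{equation}\label{eq:bin}
\Pb[M-7\sqrt m\le K\le M-1]\ge\tfrac34,\qquad \E(M-K)_+\le6\sqrt m .
\end{equation}
The next rule grows linearly and saturates near the typical number of active parents. A function of this shape is also the hard example for polynomial approximation in \cite{FV15}.

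\begin{theorem}\label{thm:sub}
For all $0\le\delta\le1/4$, we have $n^*(\mathcal S_\delta)\asymp k(\sqrt m+\delta m)\log p$.
\end{theorem}
\begin{proof}
The lower bound is in Theorem~\ref{thm:low}. For the upper bound, take
\begin{equation}\label{eq:sat}
g(A)=\delta+(1-2\delta)\min\{1,|A|/M\}.
\end{equation}
This is a concave nondecreasing function of $|A|$, so $g\in\mathcal S_\delta$. For $\psi=Y-1$, the difference of conditional means in Lemma~\ref{lem:count} is $(1-2\delta)\Pb[K\le M-1]/M$. Both conditional second moments are at most $\delta+\E(M-K)_+/M$. By Eq~(\ref{eq:bin}), we may take $\Delta=3/(40m)$ and $v=\delta+6/\sqrt m$. Since $m/\theta_0=k$, the claim follows.
\end{proof}

For triggering rules, we let the child copy one uniformly chosen hidden node, where each hidden node is the OR of a block of parents. The block size is tuned as in the tribes function of Ben-Or and Linial \cite{BL}. The learner now searches for whole blocks.

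\begin{theorem}\label{thm:trig}
We have $n^*(\mathcal T)\asymp km\log p/\log(2m)$.
\end{theorem}
\begin{proof}
The lower bound is in Theorem~\ref{thm:low}. Let $m_0$ be a large absolute constant. If $m\le m_0$, take $g(A)=\one[A\ne\emptyset]$. Lemma~\ref{lem:count} with $\psi=Y$, $\Delta=e^{-2m_0}$ and $v=1$ gives $n^*(g)\lesssim k\log p$. Assume from now on that $m>m_0$.

\emph{The rule.} Let $r$ be the least positive integer with $\lceil k/r\rceil e^{-\lambda r}\le1/4$. Put $N=\lceil k/r\rceil$ and $\varepsilon=e^{-\lambda r}$. We have $\lambda re^{\lambda r}\ge4m$, and the integer $\lceil\log m/\lambda\rceil$ satisfies the defining inequality. Hence $r\asymp\log m/\theta_0$, and we may assume $r\ge8$, $N\ge9$ and $\varepsilon\le1/256$. Minimality of $r$, together with $\lceil k/(r-1)\rceil\le2N$ and $e^\lambda\le2$, gives
\[
1/16\le N\varepsilon\le1/4 .
\]
Split $[k]$ into $N$ blocks of size $r$. If the last block is short, fill it with at most $r/4$ elements from each of the first eight blocks. Every element then lies in one or two blocks, and two blocks share at most $r/4$ elements. The triggering set is a uniformly random block. We identify the blocks with their images under $\pi$.

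\emph{The algorithm.} For an $r$-subset $U$ of $[p]$, let $Z_U$ count the cascades in which the child and all nodes of $U$ are inactive. Then $Z_U\sim\mathrm{Bin}(n,z(U))$, where
\begin{equation}\label{eq:z}
z(U)=\frac1N\sum_{\text{blocks }R'}e^{-\lambda|U\cup R'|}=z_0\,\varepsilon\sum_{\text{blocks }R'}e^{\lambda|U\cap R'|},\qquad z_0:=\frac\varepsilon N\ge\frac1{16N^2}.
\end{equation}
Call two $r$-sets close if they share at least $r/2$ nodes. Select $U$ if $Z_U\ge\frac34nz_0$ and $Z_U>Z_{U'}$ for every other $U'$ close to $U$. Output the union of the selected sets. The selected sets are exactly the blocks, provided that
\begin{itemize}
\item[(a)] every block passes the threshold $\frac34nz_0$, and every set that is close to no block fails it;
\item[(b)] $Z_R>Z_U$ whenever $R$ is a block and $U\ne R$ is close to $R$.
\end{itemize}

\emph{Event (a).} For $0\le a\le r/2$, convexity gives $e^{\lambda a}\le1+(2a/r)\varepsilon^{-1/2}$. Also, $\sum_{R'}|U\cap R'|\le2r$. So the blocks that are not close to $U$ contribute at most $z_0(N\varepsilon+4\sqrt\varepsilon)\le z_0/2$ to Eq~(\ref{eq:z}). Therefore $z(U)\le z_0/2$ if $U$ is close to no block, and $z_0\le z(R)\le3z_0/2$ for a block $R$. By the Chernoff bound, (a) fails with probability at most $p^re^{-cn/N^2}$, for an absolute constant $c>0$.

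\emph{Event (b).} Let $j=|U\setminus R|\in[1,r/2]$ and $x=1-e^{-\lambda j}$. By concavity, $x\ge(1-\varepsilon)j/r\ge j/(2r)$. The term $R'=R$ contributes $z_0x$ to $z(R)-z(U)$. For $R'\ne R$, let $a_{R'}=|R'\cap(U\setminus R)|$. These numbers are at most $j$ and add up to at most $2j$, so
\[
\varepsilon\sum_{R'\ne R}\big(e^{\lambda|U\cap R'|}-e^{\lambda|R\cap R'|}\big)
\le\varepsilon^{3/4}\sum_{R'\ne R}(e^{\lambda a_{R'}}-1)
\le2\varepsilon^{3/4}(e^{\lambda j}-1)\le2\varepsilon^{1/4}x\le\frac x2 .
\]
Thus $Z_R-Z_U$ is a sum of $n$ independent variables in $\{-1,0,1\}$ with mean at least $z_0x/2$. The value $1$ has probability
\[
z(R)-\frac1N\sum_{R'}e^{-\lambda|R\cup U\cup R'|}\le x\,z(R)\le\tfrac32z_0x,
\]
and the value $-1$ is less likely. By Bernstein's inequality, after decreasing $c$, we have $\Pb[Z_R\le Z_U]\le e^{-cnj/(N^2r)}$. There are at most $N(rp)^j\le p^{3j}$ pairs $(R,U)$ with a given $j$.

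Both events therefore hold with probability at least $3/4$ once $n\ge CN^2r\log p$, for an absolute constant $C$. Finally, $N^2r\le4k^2/r\asymp km/\log m$.
\end{proof}

\subsection{The Exact Constant for Bounded Rules}
Eq~(\ref{eq:budget}) is an equality for linear functions. This lets us identify an asymptotically optimal rule in $\mathcal S_\delta$. The converse below uses the information-density method, as in \cite{SC}.

\begin{theorem}\label{thm:sharp}
Fix $\theta_0$ and $\delta\in(0,1/4]$, and let $k\to\infty$ with $\log k=o(\log p)$. Define
\[
n_0=\frac{2\,\theta_0\,\delta(1-\delta)}{(1-\theta_0)(1-2\delta)^2}\,k^2\log p ,
\]
and fix $\epsilon\in(0,1)$. If $n\le(1-\epsilon)n_0$, then the success probability tends to $0$, uniformly over all algorithms and all $g\in\mathcal S_\delta$. If $n\ge(1+\epsilon)n_0$, then the counting algorithm succeeds with probability tending to $1$ for the rule in Eq~(\ref{eq:sat}) with $M$ replaced by $\lceil m+m^{2/3}\rceil$.
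\end{theorem}
\begin{proof}
Let $g\in\mathcal S_\delta$. By Eq~(\ref{eq:budget}), some $i$ has $\|\partial_ig\|\le(1-2\delta)/m$. On $[\delta,1-\delta]$, the second derivative of the binary entropy is at most $1/(\delta(1-\delta))$ in absolute value. Taylor's theorem then gives
\[
I_{\{i\}}\le\frac{\E\Var_{\{i\}}(g)}{2\delta(1-\delta)}=\frac{\theta_0(1-\theta_0)\|\partial_ig\|^2}{2\delta(1-\delta)}\le\frac{\log p}{n_0}.
\]
Reveal $\pi(j)$ for all $j\ne i$. Let $P_a$ be the law of the data when $\pi(i)=a$. Let $Q$ be the law of the data when $g$ is replaced by $\E_{\{i\}}g$, which does not depend on $a$. Under $P_a$, the variable $\Lambda_a=\log(dP_a/dQ)$ is a sum of $n$ independent terms with mean $I_{\{i\}}$. Each term is at most $\partial_ig(X)/\delta$ in absolute value. For $n\le(1-\epsilon)n_0$, the mean of $\Lambda_a$ is thus at most $(1-\epsilon)\log p$, and its variance is $\mathcal O(\log p)$.

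Let $E_a$ be the event that the learner names $a$ as the last parent, and let $\gamma=(1-\epsilon/2)\log p$. By Chebyshev's inequality,
\[
P_a(E_a)\le P_a[\Lambda_a>\gamma]+e^\gamma Q(E_a)\le\mathcal O(1/\log p)+p^{1-\epsilon/2}Q(E_a).
\]
The events $E_a$ are disjoint, so the average over the $p-k+1$ values of $a$ tends to $0$.

For the second claim, take $\psi=Y-(1-\delta)$. Since $K=m+\mathcal O(\sqrt m)$ in probability, Lemma~\ref{lem:count} applies with $\Delta=(1+o(1))(1-2\delta)/m$ and $v=\delta(1-\delta)+o(1)$. Hence $\Gamma\ge(1+\epsilon-o(1))\log p$. Choose a fixed $\eta>0$ with $(1-\eta)^2(1+\epsilon)>1$. Both error terms vanish, the second because $k=p^{o(1)}$.
\end{proof}

\section{Ensembles of Continuous-time Diffusion Models}
The activation time of the child can carry information that its final state does not. In this section we determine how much of the price of diminishing returns it can remove.

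\subsection{A two-layer network with activation times}
As in \cite{PH}, the two layers are activated in consecutive time windows, and the child is unaffected by the precise times of its parents. Those times carry no information, so we omit them. We rescale the window of the child to $[0,1]$ and call its activation time $\tau\in[0,1]\cup\{\infty\}$. A \emph{timed rule} is a family
\[
F_t(A)=\Pb[\tau\le t\mid X=A]=\int_0^tf(s;A)\,ds,\qquad0\le t\le1,
\]
in which $F_t$ is monotone submodular for every deadline $t$. One example is the continuous-time IC model with arbitrary delay densities, when all active parents start transmitting as the window opens.

The transmission function of \cite{PH} may depend on the hypothesis $\pi$ directly. Ours depends on $\pi$ only through the set of active parents, so that all information about the network comes from the diffusion. We consider two kinds of observations. With a \emph{clock of $L$ ticks}, the learner sees $Y=\lceil L\tau\rceil\in\{1,\dots,L,\infty\}$. With \emph{exact times}, it sees $Y=\tau$, and the sum in Eq~(\ref{eq:IB}) becomes an integral over $[0,1]$ plus a term for $\infty$.

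\subsection{Boundedness and Smoothness of Transmission Functions}
The first condition is the analogue of the boundedness condition of \cite{PH}. It is vacuous when $\delta=0$.

\begin{condition}[Boundedness, with $0\le\delta\le1/4$]\label{c:bound}
For all $A$ and $t$, we have $f(t;A)\ge\delta$ and $1-F_1(A)\ge\delta$.
\end{condition}

All rules that we construct also satisfy $f\le1$, so adding this upper bound would not change the results.

\begin{condition}[Smoothness $\alpha>0$]\label{c:smooth}
Let $d=\lceil\alpha\rceil$. For all $A$, the function $f(\cdot\,;A)$ has $d-1$ derivatives, and
$|f^{(d-1)}(t;A)-f^{(d-1)}(t';A)|\le|t-t'|^{\alpha-d+1}$ for all $t,t'\in[0,1]$.
\end{condition}

\subsection{Matching Lower and Upper Bounds}
Lemma~\ref{lem:budget} gives one budget for each deadline, which leaves open the possibility that different parents are strong at different times. The next lemma shows that all deadlines share a single budget.

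\begin{lemma}\label{lem:time}
For a timed rule, let $h_i(A)=\max_t\partial_iF_t(A)$. Then $\sum_i\|h_i\|\le2/\theta_0$. Consequently, there is a set $B$ with $|B|\ge k/2$ such that
\[
\E\Var_B(F_t-F_{t'})\le8/m\qquad\text{for all }t,t'\in[0,1].
\]
\end{lemma}
\begin{proof}
Fix $A$, and for each $i\in A$ choose a time that attains $h_i(A)$. List the elements as $i_1,\dots,i_r$ so that their times satisfy $t_1\le\dots\le t_r$. Put $t_0=0$ and $A_j=\{i_1,\dots,i_j\}$. Submodularity, followed by monotonicity in time, gives
\[
h_{i_j}(A)\le F_{t_j}(A_j)-F_{t_j}(A_{j-1})\le F_{t_j}(A_j)-F_{t_{j-1}}(A_{j-1}).
\]
The right side telescopes, so $\sum_{i\in A}h_i(A)\le1$. Since $h_i(A)$ does not depend on whether $i\in A$, it follows that $s\sum_i\E^sh_i\le1$ for every $s$. Take $s=1-\sqrt{1-\theta_0}\ge\theta_0/2$. Each $h_i$ is nonnegative and nonincreasing, so $\|h_i\|\le\E^sh_i$ by Eq~(\ref{eq:pair}). This proves the first claim.

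Let $B=\{i:\|h_i\|\le4/m\}$, so that $|B|\ge k/2$. Since $|\partial_i(F_t-F_{t'})|\le h_i$, Eq~(\ref{eq:ES}) bounds the expected variance by $\theta_0\cdot\frac4m\cdot\frac2{\theta_0}=\frac8m$.
\end{proof}

The optimal timed rules move back and forth between two saturating rules. With $M$ as in Eq~(\ref{eq:bin}), define for $s\ge0$
\[
G(s)=1-\frac{(M-s)_+}{M},\qquad \widetilde G(s)=1-\frac{(M-7\sqrt m-s)_+}{M},\qquad\varphi=\widetilde G-G.
\]
Both $G$ and $\widetilde G$ are concave and nondecreasing, with values in $[0,1]$. The function $\varphi$ is nonincreasing, with slope $-1/M$ between $M-7\sqrt m$ and $M$. By Eq~(\ref{eq:bin}),
\begin{equation}\label{eq:phi}
0\le\varphi\le\frac7{\sqrt m},\qquad\E[\varphi(K)-\varphi(K+1)]\ge\frac3{20m}.
\end{equation}
Below, these three functions are evaluated at $s=|A|$.

\begin{theorem}\label{thm:clock}
Let $\mathcal C$ be the class of timed rules that satisfy Condition~\ref{c:bound}, observed with a clock of $L\le\sqrt m$ ticks. Then
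\[
n^*(\mathcal C)\asymp k\Big(\frac{\sqrt m}{L}+\frac{\delta m}{L^2}\Big)\log p .
\]
\end{theorem}
\begin{proof}
Take $B$ from Lemma~\ref{lem:time}. Each of the $L+1$ outcome probabilities is at least $\delta/L$ and has expected conditional variance at most $8/m$. By Eqs~(\ref{eq:ent}) and (\ref{eq:IB}),
\[
I_B\le(L+1)\min\Big\{\sqrt{8/m},\ \frac{8L}{\delta m}\Big\}.
\]
Lemma~\ref{lem:fano} now gives the lower bound.

For the upper bound with $L\le3$, use $F_t=tg$ with $g$ from Eq~(\ref{eq:sat}). For $L\ge4$, let $J=\lfloor L/4\rfloor$ and $c=J/(4L)\in[\frac1{32},\frac1{16}]$. We let the density be constant on each tick, with the following values:
\begin{itemize}
\item $\delta+G/8$ on the first $2J$ ticks;
\item alternately $\delta+cL\varphi$ and $\delta+c(7-L\varphi)$ on the next $2J$ ticks;
\item $\delta$ on the remaining ticks.
\end{itemize}
Since $0\le L\varphi\le7$, the density lies in $[\delta,3/4]$, and Condition~\ref{c:bound} holds. Up to an additive term that does not depend on $A$, the function $F_t$ is a nonnegative multiple of $G$ during the first $2J$ ticks, and it reaches $cG$ at their end. After that, it is a convex combination of $cG$ and $c\widetilde G$. Hence every $F_t$ is monotone submodular.

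Let $\psi=-1$ on the $J$ ticks with density $\delta+cL\varphi$, and $\psi=0$ otherwise. Then $\E[\psi\mid X=A]=-J(\delta/L+c\varphi)$. By Eq~(\ref{eq:phi}), Lemma~\ref{lem:count} applies with $\Delta\asymp L/m$ and $v=\delta+L/\sqrt m$. This gives the upper bound.
\end{proof}

Thus a model with diminishing returns can attain the continuous-time rate $k\log p$ of \cite{PH}, but only if the clock has $\Omega(\sqrt m)$ ticks. The rule above achieves it by oscillating rapidly in time. Our last result shows that smooth rules cannot achieve it, however precise the clock.

\begin{theorem}\label{thm:smooth}
Fix $\delta\in(0,1/4]$ and $\alpha>0$. Let $\mathcal C$ be the class of timed rules that satisfy Conditions~\ref{c:bound} and~\ref{c:smooth}, observed with exact times. Then, with constants that depend only on $\delta$ and $\alpha$,
\[
n^*(\mathcal C)\asymp k\,m^{\alpha/(\alpha+1)}\log p .
\]
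\end{theorem}
\begin{proof}
Let $d=\lceil\alpha\rceil$ and $L=2d\lceil m^{1/(2\alpha+2)}\rceil$. By Lagrange interpolation, there are numbers $b_0,\dots,b_d$ such that $P'(0)=\sum_jb_jP(j)$ for every polynomial $P$ of degree at most $d$. By Taylor's theorem and Condition~\ref{c:smooth},
\[
f(t;A)=\pm L\sum_{j=0}^db_jF_{t\pm j/L}(A)+\mathcal O(L^{-\alpha})
\]
uniformly in $t$ and $A$, where we use the plus signs for $t\le1/2$ and the minus signs otherwise. Take $B$ from Lemma~\ref{lem:time}, and recall that $F_0=0$. Then $\E\Var_B(f(t;\cdot))\lesssim L^2/m+L^{-2\alpha}$ and $\E\Var_B(1-F_1)\le8/m$. Eq~(\ref{eq:ent}) and Condition~\ref{c:bound} give $I_B\lesssim m^{-\alpha/(\alpha+1)}$, and Lemma~\ref{lem:fano} gives the lower bound.

For the upper bound, take a small constant $c=c(\alpha)>0$ and set
\[
F_t=\frac t2+ct\big(G+\varphi\sin^2(\pi Lt)\big),
\]
where $\pi$ now denotes the circle constant. The expression in parentheses is a convex combination of $G$ and $\widetilde G$, so $F_t$ is monotone submodular. The density is
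\[
f=\tfrac12+cG+c\varphi\big(\sin^2(\pi Lt)+\pi Lt\sin(2\pi Lt)\big).
\]
Since $\varphi\lesssim L^{-\alpha-1}$, the $j$-th time derivative of the last term is $\mathcal O(cL^{j-\alpha})$ for $0\le j\le d$. Hence, over an interval of length $x$, the function $f^{(d-1)}$ changes by at most
\[
\mathcal O(c)\min\{L^{d-1-\alpha},\ L^{d-\alpha}x\}\le\mathcal O(c)\,x^{\alpha-d+1}.
\]
For small $c$ we also have $f\in[\frac14,\frac34]$, so both conditions hold.

Let $\psi=-\sin(2\pi L\tau)$ for finite $\tau$, and $\psi(\infty)=0$. Direct integration gives $\E[\psi\mid X=A]=-c\pi L\varphi/4$. By Eq~(\ref{eq:phi}), Lemma~\ref{lem:count} applies with $\Delta\asymp L/m$ and $v=1$. Therefore $n^*(\mathcal C)\lesssim kmL^{-2}\log p\asymp km^{\alpha/(\alpha+1)}\log p$.
\end{proof}

\section{Conclusion}
We have determined how easy a diffusion model with diminishing returns can make the recovery of the two-layer network of \cite{PH}. For a fixed seeding probability, no discrete-time model of this kind attains $k\log p$. The best submodular model loses a factor $\sqrt k$, the best triggering model loses $k/\log k$, and the best bounded submodular model loses $k$. Activation times can remove the loss, but only with a clock of order $\sqrt k$ ticks or more, and never for densities that are uniformly smooth and bounded below.

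Our results concern independently seeded parents, and they do not address networks in which the parents influence each other. The exact constants for $\mathcal S_0$ and $\mathcal T$ remain open. The algorithm of Theorem~\ref{thm:trig} examines $p^{\Theta(\log k)}$ sets when $\theta_0$ is fixed, and we do not know whether a polynomial-time algorithm can use $o(k^2\log p)$ cascades for some triggering model.

\end{document}
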